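\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\UN}{\mathcal{U}_N}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\Mmet}{\mathcal{M}}
\newcommand{\uM}{u^{\mathrm{MPPI}}}
\newcommand{\bt}{\tilde\beta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Proof of Localized Mean Practical Stability\\
for MPPI with a Contracting MPC Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoon and Kim proved that Model Predictive Path Integral (MPPI) control is
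practically stable in mean while the state stays in a compact set. Their
hypotheses include a contracting nominal MPC loop, Lipschitz dynamics,
bounded warm starts, and a small-gain condition on the temperature bias.
Their proof uses exponential concentration inequalities and treats
successful and unsuccessful sampling events separately. This paper gives a
shorter, self-contained proof in two steps. First, a symmetry argument and
two variance computations bound the expected sampling error of MPPI by an
explicit multiple of $M^{-1/2}$, for every sample count $M\geq1$. Second,
this bound enters a scalar recursion for the expected geodesic distance to
the equilibrium. We recover the original theorem with the same decay rate
and gains. The resulting mean bound has no bad-event term and needs neither
a minimum sample count nor a bound on the applied input. Input saturation is
allowed if it does not cut off the nominal feedback on the compact set.
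\end{abstract}

\section{Introduction}

MPPI~\cite{williams} computes a control input by simulating $M$ randomly
perturbed input sequences and averaging them with weights that decay
exponentially in their costs. Yoon and Kim~\cite{yk} showed that this
controller inherits stability from a contracting deterministic MPC policy
$\pi^*$. Let $\tau_R$ be the exit time from a compact sublevel set of the
MPC value function, and place the equilibrium at the origin. Under a
small-gain condition and for $M\geq M_0(\eta)$, their main theorem states
that, for $0\leq k\leq T$,
\begin{equation}\label{eq:yk}
\E\bigl[\|x_k\|\one_{\{\tau_R>T\}}\bigr]
\leq c\,\bt^k\|x_0\|
+\gamma_M\bigl(\beta_0+\varepsilon_M(\eta)\bigr)
+\gamma_w\sqrt{\tr\Sigma_w}+\gamma_\eta\sqrt\eta .
\end{equation}
Here $\beta_0$ is a temperature bias, $\Sigma_w$ is the process-noise
covariance, and $\varepsilon_M(\eta)$ is a bound on the sampling error that
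may fail with probability $\eta$ at each step.

\subsection*{Problem Formulation}

Inequality~\eqref{eq:yk} concerns an expectation, but its proof passes
through tail probabilities. This suggests the following question.
\begin{quote}
\emph{Can the expected control error of MPPI be bounded directly, so that
the tail estimates and the analysis of their failure become unnecessary?}
\end{quote}
The obstacle is that the MPPI input is a ratio. Its denominator can be
arbitrarily small, and its Gaussian samples are unbounded. We avoid
estimating the reciprocal of the denominator. Since every weight is at most
one, a given normalized weight is dominated by a quantity that depends only
on the \emph{other} samples, and symmetry bounds the mean of that quantity.
This controls the second moment of the input, after which the
Cauchy--Schwarz inequality controls its expected error.

\subsection*{Contributions}

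\begin{enumerate}
\item \textbf{Expected sampling error (Lemma~\ref{lem:sampling}).}
For i.i.d.\ samples with second moment $\sigma^2$ and weights in $(0,1]$
with mean $Z$, the weighted average has expected error at most
$2\sigma/(Z\sqrt M)$.

\item \textbf{Localized mean stability (Theorem~\ref{thm:main} and
Corollary~\ref{cor:yk}).}
Assume nominal contraction, Lipschitz dependence on the input, bounded warm
starts, a small bias gain, and an applied input no farther from $\pi^*$
than the MPPI average. Then a bound of the form~\eqref{eq:yk} holds for
every $M\geq1$, without $\eta$. It implies~\cite[Theorem~1]{yk}.
\end{enumerate}

The proof of the mean bound consists of Lemma~\ref{lem:sampling},
Lemma~\ref{lem:step}, and one recursion. It invokes no result of~\cite{yk}.
For completeness we also prove the accompanying facts about the localization
radius and the bias constants.

\subsection*{Paper Organization}

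Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:setup}
fixes the setting. The proofs are in Section~\ref{sec:results}.
Section~\ref{sec:discussion} compares the two arguments and explains their
scope, and Section~\ref{sec:conclusion} summarizes.

\section{Related Work}\label{sec:related}

\subsection{Theoretical Analysis of MPPI}

\emph{Closed-loop stability.}
The theorem, the comparison with $\pi^*$, the small-gain formulation, and
the use of a stopped geodesic distance are due to Yoon and Kim~\cite{yk},
who treat linear systems in~\cite{yklti}. Theirs is the only earlier proof
of~\eqref{eq:yk} that we know. Lei, Ne\v{s}i\'c, and Pu~\cite{lei} prove
practical recurrence for deterministic plants with bounded inputs.
Yan~\cite{yan} bounds exit probabilities for linear-quadratic problems.

\emph{Optimizer convergence.}
Fiedler and Borghi~\cite{fb} study repeated MPPI updates for a fixed
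objective. The sampling estimates in~\cite{lei,yan,fb} are tail bounds of
Chebyshev type. Used in the argument of~\cite{yk}, such bounds would retain
the split into two events and give polynomial dependence on $1/\eta$ where
\cite{yk} has logarithmic dependence.

\subsection{Self-Normalized Importance Sampling}

Identity~\eqref{eq:identity} below is standard. It underlies the error bound
for bounded test functions in Agapiou et al.~\cite[Theorem~2.1]{agapiou}.
Rates for unbounded test functions are also known. See~\cite{agapiou} and,
for Gibbs-weighted means, Gerber, Hoffmann, and Vaes~\cite{ghv}, whose
approach rests on moment inequalities for ratios of sums~\cite{dl}.
The binomial case of our estimate~\eqref{eq:inverse} follows from a formula
of Chao and Strawderman~\cite{cs}, and related comparisons of normalized
weights occur in the analysis of iterated importance resampling~\cite{alv}.
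We claim neither these ingredients nor the rate $M^{-1/2}$ as new. Their
combination gives an explicit constant in a few lines, and that constant is
small enough to recover~\eqref{eq:yk}.

\subsection{Contraction and the Laplace Principle}

Lemma~\ref{lem:step} is the usual curve-length argument of contraction
theory~\cite{ls}, which Pham~\cite{pham} applies to noisy discrete-time
systems. Proposition~\ref{prop:temp} follows the quantitative Laplace
principle of Fornasier, Klock, and Riedl~\cite{fkr}. Versions for MPPI appear
in~\cite{lei,fb}, and~\cite{fb} also bounds the Jacobian of the
infinite-sample update.

\section{Problem Formulation and Assumptions}\label{sec:setup}

\subsection{System and Cost}

The state $x_k\in\R^n$ and input $u_k\in\R^m$ obey
\[
x_{k+1}=f(x_k,u_k)+w_k,\qquad w_k\sim\mathcal N(0,\Sigma_w),
\]
where $x_0$ is deterministic, $f$ is $C^1$, and $f(0,0)=0$. For an input
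sequence $U\in\R^{mN}$, let $J(x,U)$ be the sum of the stage and terminal
costs along the noise-free trajectory from $x$. Write $U^*(x)$ for a
minimizer of $J(x,\cdot)$, $J^*(x)$ for the minimum, and
$\pi^*(x)=[U^*(x)]_0$ for the first block of the minimizer. Set
\[
\Omega_R=\{x:J^*(x)\leq R\},\qquad
\tau_R=\inf\{k\geq0:x_k\notin\Omega_R\}.
\]

\subsection{MPPI Control Law}

Fix a temperature $\lambda>0$. At time $k$ the controller has a warm start
$\bar U_k$ and draws perturbation sequences
$\mathcal E^{(1)},\dots,\mathcal E^{(M)}$ with first blocks
$\epsilon_0^{(j)}$. It computes
\[
\uM_k=[\bar U_k]_0+
\frac{\sum_j\omega_j\epsilon_0^{(j)}}{\sum_j\omega_j},
\qquad
\omega_j=e^{-J(x_k,\bar U_k+\mathcal E^{(j)})/\lambda}.
\]
For fixed $(x,\bar U)$ and a single perturbation $\mathcal E$, put
$\omega=e^{-J(x,\bar U+\mathcal E)/\lambda}$. The mean weight, the
infinite-sample input, and its bias are
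\[
Z(x,\bar U)=\E\omega,\qquad
u^\infty(x,\bar U)=[\bar U]_0+\frac{\E[\omega\epsilon_0]}{\E\omega},\qquad
b(x,\bar U)=\|u^\infty(x,\bar U)-\pi^*(x)\|.
\]

\subsection{Assumptions}

Fix a nonempty compact set $\X\subset\R^n$. Let $\Fk$ be the history up to
and including $x_k$ and $\bar U_k$, before the samples of step $k$ are drawn.

\begin{assumption}[Cost]\label{a:cost}
$J$ is continuous and nonnegative, and $J(0,0)=0$. A minimizer $U^*(x)$
exists for every $x$ and is unique at $x=0$. In particular, $U^*(0)=0$.
\end{assumption}

\begin{assumption}[Nominal Contraction]\label{a:contraction}
The policy $\pi^*$ is differentiable. For some $\beta\in(0,1)$ and some
Riemannian metric with $\mu I\preceq\Mmet(x)\preceq\bar\mu I$, $\mu>0$, the
map $F(x)=f(x,\pi^*(x))$ satisfies
\[
DF(x)^\top\Mmet(F(x))\,DF(x)\preceq\beta^2\Mmet(x),\qquad x\in\R^n.
\]
\end{assumption}

\begin{assumption}[Input Lipschitz Bound]\label{a:lip}
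$\|f(x,u)-f(x,u')\|\leq L_u\|u-u'\|$ for all $x,u,u'$.
\end{assumption}

\begin{assumption}[Sampling]\label{a:sampling}
Given $\Fk$, the perturbations of step $k$ are i.i.d.\
$\mathcal N(0,I_N\otimes\Sigma_\epsilon)$ with $\Sigma_\epsilon\succ0$.
All warm starts lie in a fixed compact set $\UN$.
\end{assumption}

\begin{assumption}[Applied Input]\label{a:input}
$\|u_k-\pi^*(x_k)\|\leq\|\uM_k-\pi^*(x_k)\|$ whenever $x_k\in\X$.
\end{assumption}

These conditions are contained in the setting of~\cite{yk}, with
$\X=\Omega_R$. That paper takes $\Omega_R$ to be compact and identifies
$u_k$ with $\uM_k$, so Assumption~\ref{a:input} holds there with equality.
The assumption also allows Euclidean projection onto a closed convex set
containing $\pi^*(\X)$.

We use the constants
\[
c=\sqrt{\bar\mu/\mu},\qquad
\sigma^2=\E\|\epsilon_0\|^2=\tr\Sigma_\epsilon,\qquad
Z_0=\min_{\X\times\UN}Z .
\]
Since $0<\omega\leq1$, the function $Z$ is positive, and it is continuous by
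dominated convergence. Hence $0<Z_0\leq1$.

\begin{definition}[Bias Pair]\label{def:pair}
Nonnegative numbers $(\beta_\infty,\beta_0)$ form a \emph{bias pair} if
$b(x,\bar U)\leq\beta_\infty\|x\|+\beta_0$ on $\X\times\UN$.
\end{definition}

One such pair is $(0,\sup b)$, with the supremum over $\X\times\UN$. It is
finite because $\pi^*$ is continuous and
$\|u^\infty-[\bar U]_0\|\leq\sigma/Z_0$.

The pair used in~\cite{yk} is another. It is defined when $0\in\X$ and
$U^*(\X)\subset\UN$, in terms of a Lipschitz constant $K^*$ of $U^*$ on
$\X$, a Lipschitz constant $K_\lambda$ of $u^\infty(x,\cdot)$ on $\UN$ that
is uniform over $x\in\X$, and $B_U=\max_{\UN}\|\bar U\|$:
\begin{equation}\label{eq:pair}
\beta_\infty=K_\lambda K^*,\qquad
\beta_0=K_\lambda B_U+\sup_{x\in\X}b(x,U^*(x)).
\end{equation}
This is a bias pair because
$b(x,\bar U)\leq b(x,U^*(x))+K_\lambda\|\bar U-U^*(x)\|$ and
$\|\bar U-U^*(x)\|\leq B_U+K^*\|x\|$.

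\section{Main Results}\label{sec:results}

Lemma~\ref{lem:sampling} bounds the sampling error, and Lemma~\ref{lem:step}
describes the effect of a control error on the state. Together they give
Theorem~\ref{thm:main}. We then deduce the statement of~\cite{yk}. The final
subsection shows that the bias is small at low temperature and is not needed
for either result.

\subsection{Expected Finite-Sample Error}

\begin{lemma}[Error of a Weighted Average]\label{lem:sampling}
Let $(\omega_j,\xi_j)$, $1\leq j\leq M$, be i.i.d.\ pairs in
$(0,1]\times\R^m$. Put $Z=\E\omega_1$ and
$\sigma^2=\E\|\xi_1\|^2<\infty$, and define
\[
\hat v=\frac{\sum_j\omega_j\xi_j}{\sum_j\omega_j},\qquad
v=\frac{\E[\omega_1\xi_1]}{Z}.
\]
Then $\E\|\hat v-v\|\leq2\sigma/(Z\sqrt M)$ for every $M\geq1$.
\end{lemma}

\begin{proof}
\emph{Second moment.}
Let $S=\omega_2+\dots+\omega_M$, which is independent of $(\omega_1,\xi_1)$.
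Since $\omega_1\leq1$, the normalized weight $p_1=\omega_1/(\omega_1+S)$
satisfies
\[
\frac{\omega_1}{1+S}\leq p_1\leq\frac1{1+S}.
\]
By symmetry $\E p_1=1/M$, so the left inequality gives
\begin{equation}\label{eq:inverse}
\E\frac1{1+S}\leq\frac1{MZ}.
\end{equation}
Convexity of $\|\cdot\|^2$, symmetry, and the right inequality now give
\[
\E\|\hat v\|^2\leq M\,\E\bigl[p_1\|\xi_1\|^2\bigr]
\leq M\sigma^2\,\E\frac1{1+S}\leq\frac{\sigma^2}{Z}.
\]

\emph{Error.}
Let $\hat Y=\frac1M\sum_j\omega_j\xi_j$ and $\hat Z=\frac1M\sum_j\omega_j$.
Since $\hat Y=\hat Z\hat v$ and $\E\hat Y=Zv$,
\begin{equation}\label{eq:identity}
Z(\hat v-v)=(\hat Y-\E\hat Y)+(Z-\hat Z)\,\hat v.
\end{equation}
Independence and $\omega_1^2\leq\omega_1\leq1$ give
$\E\|\hat Y-\E\hat Y\|^2\leq\sigma^2/M$ and $\E(Z-\hat Z)^2\leq Z/M$.
By the Cauchy--Schwarz inequality,
\[
Z\,\E\|\hat v-v\|\leq\frac{\sigma}{\sqrt M}
+\sqrt{\frac ZM}\,\frac{\sigma}{\sqrt Z}=\frac{2\sigma}{\sqrt M}.
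\qedhere
\]
\end{proof}

\subsection{Contraction Robustness}

Let $d(y,z)$ be the infimum of the $\Mmet$-lengths of Lipschitz curves from
$y$ to $z$, and set $V(x)=d(x,0)/\sqrt\mu$.

\begin{lemma}[One-Step Inequality]\label{lem:step}
Under Assumptions~\ref{a:cost}--\ref{a:lip}, for all $x,u,w$ we have
$\|x\|\leq V(x)\leq c\|x\|$ and
\begin{equation}\label{eq:step}
V(f(x,u)+w)\leq\beta V(x)+cL_u\|u-\pi^*(x)\|+c\|w\|.
\end{equation}
\end{lemma}

\begin{proof}
The metric bounds give
$\sqrt\mu\|y-z\|\leq d(y,z)\leq\sqrt{\bar\mu}\|y-z\|$. This proves the first
claim and shows that $V$ is $c$-Lipschitz. The map $F$ has a bounded
Jacobian, and by the chain rule it sends each Lipschitz curve to one at most
$\beta$ times as long. Since $F(0)=0$, we get $V(F(x))\leq\beta V(x)$.
Finally, $f(x,u)+w$ lies within distance $L_u\|u-\pi^*(x)\|+\|w\|$ of $F(x)$.
\end{proof}

\subsection{Main Stability Theorem}

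\begin{theorem}[Localized Mean Practical Stability]\label{thm:main}
Let Assumptions~\ref{a:cost}--\ref{a:input} hold, and let
$(\beta_\infty,\beta_0)$ be a bias pair with
$\bt:=\beta+cL_u\beta_\infty<1$. Put
\[
\tau=\inf\{k\geq0:x_k\notin\X\},\qquad
\bar\varepsilon_M=\frac{2\sigma}{Z_0\sqrt M},\qquad
\gamma_M=\frac{cL_u}{1-\bt},\qquad
\gamma_w=\frac{c}{1-\bt}.
\]
Then, for all $M\geq1$ and $k\geq0$,
\begin{equation}\label{eq:main}
\E\bigl[\|x_k\|\one_{\{\tau\geq k\}}\bigr]
\leq c\,\bt^k\|x_0\|+\gamma_M(\beta_0+\bar\varepsilon_M)
+\gamma_w\sqrt{\tr\Sigma_w}.
\end{equation}
\end{theorem}

\begin{proof}
The event $\{\tau\geq k+1\}$ belongs to $\Fk$, and on it $x_k\in\X$. On this
event, apply Lemma~\ref{lem:sampling} conditionally on $\Fk$ with
$\xi_j=\epsilon_0^{(j)}$. With Assumption~\ref{a:input}, it gives
\[
\E\bigl[\|u_k-\pi^*(x_k)\|\mid\Fk\bigr]
\leq\bar\varepsilon_M+b(x_k,\bar U_k)
\leq\bar\varepsilon_M+\beta_0+\beta_\infty V(x_k).
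\]
Set $y_k=\E[V(x_k)\one_{\{\tau\geq k\}}]$. Evaluate~\eqref{eq:step} at
$(x_k,u_k,w_k)$, multiply by $\one_{\{\tau\geq k+1\}}$, and take
expectations. Since $\one_{\{\tau\geq k+1\}}\leq\one_{\{\tau\geq k\}}$ and
$\E\|w_k\|\leq\sqrt{\tr\Sigma_w}$,
\[
y_{k+1}\leq\bt\,y_k+cL_u(\beta_0+\bar\varepsilon_M)+c\sqrt{\tr\Sigma_w}.
\]
Iterating from $y_0\leq c\|x_0\|$ and using $\|x_k\|\leq V(x_k)$
proves~\eqref{eq:main}.
\end{proof}

\subsection{Finite-Horizon Restatement}

The statement in~\cite{yk} also involves a radius $R$, a state Lipschitz
constant $L_x$ of $f$, and an input bound $\bar u$. The two constants are
needed here only to choose $R$.

\begin{lemma}[Choice of Radius]\label{lem:radius}
Suppose that Assumptions~\ref{a:cost} and~\ref{a:lip} hold, $f$ is
$L_x$-Lipschitz in $x$, and $\|u_k\|\leq\bar u$ almost surely. For each
$T\in\mathbb N$ and $\delta\in(0,1)$ there is an $R\geq0$, independent of
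$M$ and $\lambda$, with $\Pr(\tau_R>T)\geq1-\delta$.
\end{lemma}

\begin{proof}
From $\|x_{k+1}\|\leq L_x\|x_k\|+L_u\bar u+\|w_k\|$ and Markov's inequality,
with probability at least $1-\delta$,
\[
\max_{k\leq T}\|x_k\|\leq\rho:=\delta^{-1}(1+L_x)^T
\bigl(\|x_0\|+TL_u\bar u+T\sqrt{\tr\Sigma_w}\bigr).
\]
Take $R=\max_{\|x\|\leq\rho}J(x,0)$ and use $J^*(x)\leq J(x,0)$.
\end{proof}

The remaining quantities in~\eqref{eq:yk} are
\[
\varepsilon_M(\eta)=C\sqrt{\frac{\log(4m/\eta)}{M}},\qquad
\gamma_\eta=\frac{\bigl[3\bar\mu\,(L_x^2S_R^2+L_u^2\bar u^2
+\tr\Sigma_w)\bigr]^{1/2}}{\sqrt\mu\,(1-\bt)},\qquad
S_R=\sup_{\Omega_R}\|x\|.
\]
The statement of~\cite[Lemma~2]{yk} leaves $C$ unspecified. Its proof yields
$C=2C_Y/Z_0+2\sigma/Z_0^2$, where $C_Y>0$ is a sub-Gaussian constant. This
value exceeds $2\sigma/Z_0$ because $Z_0\leq1$.

\begin{corollary}[Theorem 1 of Yoon and Kim]\label{cor:yk}
Fix $T\in\mathbb N$ and $\delta,\eta\in(0,1)$. Assume the hypotheses of
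Lemma~\ref{lem:radius}, and take any $R$ with $\Pr(\tau_R>T)\geq1-\delta$.
Suppose that $\Omega_R$ is compact and that
Assumptions~\ref{a:cost}--\ref{a:input} hold with $\X=\Omega_R$. Let
$(\beta_\infty,\beta_0)$ be any bias pair, for instance~\eqref{eq:pair},
that satisfies the small-gain condition
\[
cL_u\beta_\infty\leq(1-\beta)/2.
\]
Then~\eqref{eq:yk} holds for all $0\leq k\leq T$, all $M\geq1$, and all
$C\geq2\sigma/Z_0$. It remains true when $\gamma_\eta\sqrt\eta$ is deleted.
\end{corollary}

\begin{proof}
We have $\bt\leq(1+\beta)/2<1$ and
$\{\tau_R>T\}\subset\{\tau_R\geq k\}$. Also
$\bar\varepsilon_M\leq\varepsilon_M(\eta)$, because $\log(4m/\eta)>1$.
Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Choosing the Temperature}

Theorem~\ref{thm:main} holds at every temperature with the pair
$(0,\sup b)$. The next proposition shows that the bias floor can be made
small. Its hypotheses are the first two parts of~\cite[Assumption~7]{yk}.

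\begin{proposition}[Vanishing Bias]\label{prop:temp}
Let Assumptions~\ref{a:cost} and~\ref{a:sampling} hold. Suppose that
$U^*(x)$ is unique for each $x\in\X$ and that
$\inf_{x\in\X}J(x,U)\to\infty$ as $\|U\|\to\infty$. Then the least Lipschitz
constant $K_\lambda$ is finite, and both $\sup b$ and $K_\lambda$ tend to
zero as $\lambda\to0$. In particular, the pair~\eqref{eq:pair}, when
defined with $K^*<\infty$, tends to $(0,0)$.
\end{proposition}

\begin{proof}
\emph{Bias.}
On $\X$, the map $U^*$ is bounded by coercivity and has a closed graph by
uniqueness, so it is continuous. Put $G=J(x,U)-J^*(x)$ and fix $r>0$. By
compactness and coercivity there are $a,s>0$ such that, for all $x\in\X$,
\[
G\geq2a\ \text{ if }\|U-U^*(x)\|\geq r,\qquad
G\leq a\ \text{ if }\|U-U^*(x)\|\leq s.
\]
Let $\bar U$ range over the convex hull of $\UN$, and let
$U=\bar U+\mathcal E$. There are constants $p>0$ and $B<\infty$, independent
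of $(x,\bar U,\lambda)$, with $\Pr(\|U-U^*(x)\|\leq s)\geq p$ and
$\E\|U-U^*(x)\|^2\leq B$. Let $\nu$ be the law of $U$ reweighted in
proportion to $e^{-G/\lambda}$, so that $u^\infty=[\E_\nu U]_0$. Splitting at
radius $r$ gives
\[
\Delta_\lambda:=\sup_{x,\bar U}\E_\nu\|U-U^*(x)\|^2
\leq r^2+\frac{Be^{-2a/\lambda}}{pe^{-a/\lambda}}.
\]
Since $r$ is arbitrary, $\Delta_\lambda\to0$. Jensen's inequality gives
$b\leq\sqrt{\Delta_\lambda}$.

\emph{Lipschitz constant.}
With $\Lambda=I_N\otimes\Sigma_\epsilon^{-1}$, the density of $\nu$ is
proportional to $h(U)e^{U^\top\Lambda\bar U}$, where
$h(U)=e^{-J(x,U)/\lambda-U^\top\Lambda U/2}$. The function $h$ is bounded by
a Gaussian, so we may differentiate under the integral. The Jacobian of
$\E_\nu U$ in $\bar U$ is $\operatorname{Cov}_\nu(U)\Lambda$. Hence
$K_\lambda\leq\|\Sigma_\epsilon^{-1}\|\Delta_\lambda$.
\end{proof}

\section{Discussion}\label{sec:discussion}

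\subsection{Comparison with Yoon and Kim}

Table~\ref{tab:compare} lists what replaces each part of the original
argument. The steps that disappear are not moved into a cited theorem. The
probabilistic tools in the proof of Theorem~\ref{thm:main} are convexity,
the variance of an i.i.d.\ average, and the Cauchy--Schwarz inequality.

\begin{table}[ht]
\centering
\caption{The two proofs of the mean bound.}\label{tab:compare}
\begin{tabular}{@{}p{2.8cm}p{6.8cm}p{5.6cm}@{}}
\toprule
Step & Yoon and Kim~\cite{yk} & This paper\\
\midrule
Denominator & Hoeffding's inequality and a threshold $M_0(\eta)$
& Symmetry and one variance\\
Numerator & Sub-Gaussian bounds for each coordinate & One variance\\
Ratio & Union bound and a quotient estimate on the good event
& Identity~\eqref{eq:identity} and Cauchy--Schwarz\\
Sampling failure & Separate second-moment estimate of the next state,
using $L_x$, $\bar u$, and $S_R$ & Not needed\\
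Recursion & Conditional expectation split over two events
& Expectation of~\eqref{eq:step}\\
\bottomrule
\end{tabular}
\end{table}

The conclusion is also sharper. The bound~\eqref{eq:main} decreases to its
infinite-sample value at the rate $M^{-1/2}$, with no confidence parameter
to tune. It needs only $\bt<1$. We do not reprove the exponential tail bound
of~\cite[Lemma~2]{yk}, which the stability theorem does not need.

\subsection{Scope of the Input Assumption}

With Gaussian samples, $\uM_k$ is unbounded: with positive probability, all
sampled first inputs lie in any prescribed half-space. The input bound
in~\cite{yk} must therefore be enforced by saturation or by truncating the
samples, as that paper indicates. Theorem~\ref{thm:main} applies to the
unmodified Gaussian algorithm and to projections that fix $\pi^*(\X)$. Its
proof also applies to any fixed truncated perturbation law, with $\sigma$,
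$Z_0$, and $b$ computed from that law.

Arbitrary saturation cannot be covered by any proof. Take $f(x,u)=2x+u$,
$N=1$, stage cost $x^2+u^2$, terminal cost $(2+\sqrt5)x^2$, $\Sigma_w=0$,
and $x_0=1$. Then $c=1$ and $\beta=2/(3+\sqrt5)<1/2$ for a constant metric.
If the input is clipped to $[-1,1]$, then $1\leq x_1\leq3$. Choose $T=1$ and
$\Omega_R=[-3,3]$. The left side of~\eqref{eq:yk} at $k=1$ is at least $1$.
By Proposition~\ref{prop:temp}, the right side is below $1/2$ when $\lambda$
and $\eta$ are small and $M$ is then taken large. Thus some condition
linking the saturation to $\pi^*$ is necessary.

\section{Conclusion}\label{sec:conclusion}

Under nominal contraction, bounded warm starts, and a small bias gain, the
localized mean stability theorem of Yoon and Kim follows from an elementary
bound on the expected error of a weighted average and a scalar recursion.
Working with expectations throughout removes the concentration inequalities,
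the sample threshold, and the bad-event floor. As in the original theorem,
the constants depend on the compact set, and the bound controls the state
only until it leaves that set.

\end{document}
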